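\documentclass{amsart}
\usepackage{mathtools,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Uad}{U_{ad}}
\newcommand{\Good}{\mathcal{E}}
\newcommand{\D}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\pair}{\langle}{\rangle}

\begin{document}

\title[Equivalence of time and distance optimal controls]{Equivalence of time and distance optimal controls for linear parabolic systems: criteria and exceptional sets}
\author{Claude}
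\date{Autonomous unpublished manuscript}

\begin{abstract}
Bonifacius and Kunisch proved that time-optimal and distance-optimal controls of linear parabolic systems with a target ball coincide if the minimal time is left-continuous in the radius. We give conditions on the data that are necessary and sufficient for this equivalence to hold for all initial states, whether or not they can be steered into the target, and likewise for all target centers. If the target is merely reachable, the equivalence holds locally outside a set of radii of vanishing $1/2$-dimensional Hausdorff measure, and the exponent $1/2$ is optimal. For Gaussian almost every pair of initial state and center in the energy space, this set is finite whenever the interior of the target is reachable. Moreover, the squared minimal distance always has a locally Lipschitz derivative at positive times.
\end{abstract}

\maketitle

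\section{Introduction}
We study the question of when a parabolic time-optimal control problem can be replaced by a family of convex problems on fixed time intervals. The problem under consideration is
\begin{equation}\label{P}\tag{$P$}
\text{Minimize } T\quad\text{subject to}\quad
\left\{
\begin{aligned}
&u\in\Uad(0,T),\\
&\partial_t y+Ay=Bu\ \text{ in }(0,T),\quad y(0)=y_0,\\
&\norm{y(T)-y_d}_H\le\delta_0 .
\end{aligned}
\right.
\end{equation}
The operator $A$ comes from a bilinear form $a$ satisfying G\aa rding's inequality on a Gelfand triple $V\hookrightarrow H\hookrightarrow V^*$, and the controls take values in a bounded, closed, and convex set $\Uad$; see Section~\ref{sec:notation}. For $r\ge0$, let $(P_r)$ be the same problem with radius $\delta_0+r$, and let $T(r)$ be its value. Writing $y[u]$ for the state, we compare $(P_r)$ with
\begin{equation}\label{D}\tag{$\delta_T$}
\text{Minimize }\norm{y[u](T)-y_d}_H-\delta_0\quad\text{subject to}\quad u\in\Uad(0,T),
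\end{equation}
whose value is denoted by $\delta(T)$.

Bonifacius and Kunisch \cite[Theorem~3.1]{BK} showed that the two families have the same optimal controls, provided that the target is reachable and $T(\cdot)$ is left-continuous. On this basis they solved \eqref{P} by Newton's method for $\delta(T)=0$. Their hypothesis concerns the unknown value function. The one a priori condition they give for it \cite[Proposition~3.6]{BK} needs a coercive form, which excludes two of their three numerical examples. In \cite[Section~8]{BK} they ask for further verifiable conditions, and they leave open in general whether $\delta'(\cdot)$ exists and is Lipschitz continuous.

Our first result replaces the hypothesis by an exact criterion; see Theorem~\ref{thm:main}. For a fixed target, the equivalence holds for all initial states if and only if $y_d\in V$, the form $a$ is nonnegative,
\begin{equation}\label{eq:intro}
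\min_{u\in\Uad}\pair{Bu-Ay_d,v}\le\delta_0\,a(v,v)\quad\text{for all }v\in V\text{ with }\norm{v}_H=1,
\end{equation}
and there is no nontrivial adjoint trajectory along which both sides of \eqref{eq:intro} vanish on an interval. The initial states here include those from which the target cannot be reached. For coercive $a$ this gives an explicit threshold radius, below which the equivalence fails on an open set of initial states. Theorem~\ref{thm:rest} is the corresponding criterion for a fixed initial state and all centers $y_d$.

We then describe what remains true when left-continuity is dropped altogether. If the target is reachable, the equivalence holds near every level $r$ outside a relatively closed set $\Sigma$ with $\mathcal H^{1/2}(\Sigma)=0$; see Theorem~\ref{thm:local}. The exponent cannot be lowered, even for a symmetric coercive system in $\R^3$; see Corollary~\ref{cor:sharp}. In contrast, for almost every $(y_0,y_d)$ with respect to any nondegenerate Gaussian measure on $V\times V$, the set $\Sigma$ is finite whenever the interior of the target is reachable. The horizons at which distance-optimal controls are time-optimal then form finitely many intervals; see Theorem~\ref{thm:generic}. These results rest on Theorem~\ref{thm:C11}, by which $\delta'(\cdot)$ exists and is locally Lipschitz wherever the time and the distance are positive. No unique continuation property and no structural assumption on the adjoint state is needed. This answers the two regularity questions of \cite{BK}.

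Let us relate this to earlier work. Computing a minimal time from distances to reachable sets goes back to Ho \cite{Ho}, and the use of support functions to Neustadt \cite{Neustadt}; see \cite{BM} for a recent account in finite dimensions. For the heat equation, Wang and Xu \cite{WX} proved an equivalence involving distance problems when the activation of the control is to be delayed.

A parallel theory perturbs the control bound instead of the radius and leads to minimal norm problems \cite{WZ}. There, Qin and Wang \cite{QW} observed that the minimal time function can be discontinuous, and they described the equivalence through its graph. The elementary Proposition~\ref{prop:record} below is their argument transferred to \eqref{D}.

Closest to our criterion is the work of Bonifacius and Pieper \cite{BP}. They characterize weak invariance of a convex target by a Hamiltonian condition, which for a ball is \eqref{eq:intro}, and they obtain Lipschitz stability of the minimal time from a strengthened version of it. Thus the inequality itself is theirs. We show that no strengthening is needed for the equivalence, identify the conditions that have to accompany it, and prove that all of them are necessary. Finally, for normal linear systems in $\R^N$ with target $\{0\}$, Colombo, Nguyen, and Nguyen \cite{CNN} proved that the initial states with vanishing minimized Hamiltonian form an $(N-1)$-rectifiable set. Our set $\Sigma$ is also defined by a vanishing Hamiltonian, but it consists of radii, and we assume neither normality nor finite dimension.

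The setting is fixed in Section~\ref{sec:notation}, and the two criteria are proved in Section~\ref{sec:equiv}. Section~\ref{sec:value} contains the regularity of $\delta(\cdot)$ and the local equivalence. Generic data are treated in Section~\ref{sec:generic}. Section~\ref{sec:examples} gives applications and the sharpness construction, and Section~\ref{sec:open} lists remaining questions.

\section{Notation and standing assumptions}\label{sec:notation}
Throughout, $V\hookrightarrow H\hookrightarrow V^*$ is a Gelfand triple of nontrivial, real, separable Hilbert spaces. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $H$, and $\pair{\cdot,\cdot}$ for the duality pairing. Compactness of the embedding is not needed.

\begin{assumption}
The bilinear form $a\colon V\times V\to\R$ is continuous, and for some $\alpha_0>0$ and $\omega_0\ge0$ we have $a(v,v)+\omega_0\norm{v}^2\ge\alpha_0\norm{v}_V^2$ on $V$.
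\end{assumption}

\begin{assumption}
For a measure space $\omega$ we have $B\in\mathcal L(L^2(\omega),V^*)$, and $\Uad\subset L^2(\omega)$ is nonempty, bounded, closed, and convex. Moreover, $y_0,y_d\in H$ and $\delta_0>0$.
\end{assumption}

This includes the box constraints $u_a\le u\le u_b$ of \cite{BK} on a set $\omega$ of finite measure. The set $\Uad(0,T)$ consists of all $u\in L^2(0,T;L^2(\omega))$ with $u(t)\in\Uad$ almost everywhere. We define $A$ and $A^*$ by $\pair{Ay,v}=\pair{A^*v,y}=a(y,v)$, and we set $D(A)=\{v\in V: Av\in H\}$, and similarly $D(A^*)$.

We use the following standard facts; see \cite{DL,Ouhabaz}. The operators $-A$ and $-A^*$ with these domains generate mutually adjoint analytic semigroups on $H$, which are also strongly continuous on $V$. By analyticity, $\e^{-tA^*}$ is injective. The maps $t\mapsto\e^{-tA^*}\in\mathcal L(H,V)$ and $t\mapsto A\e^{-tA}\in\mathcal L(H)$ are smooth for $t>0$. For $t\in(0,1]$ and uniformly over the admissible controls,
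\begin{equation}\label{eq:smalltime}
\begin{gathered}
\norm{\e^{-tA^*}}_{\mathcal L(H,V)}\le c\,t^{-1/2},\qquad
\norm{y[u](t)-\e^{-tA}y_0}\le c\,t^{1/2},\\
\norm{y[u](t)-y_0}\le c\,(1+\norm{y_0}_V)\,t^{1/2}\quad\text{if }y_0\in V .
\end{gathered}
\end{equation}
The last two bounds are energy estimates for zero initial value and a right-hand side bounded in $V^*$.

The reachable set $R(T)=\{y[u](T):u\in\Uad(0,T)\}$, with $R(0)=\{y_0\}$, is convex and weakly compact in $H$. Let $z_T$ be the element of least norm in $R(T)-y_d$, and put
\[
d(T)=\norm{z_T},\qquad \delta(T)=d(T)-\delta_0,\qquad \delta^\bullet=\delta(0)=\norm{y_0-y_d}-\delta_0 .
\]
Whenever we refer to the problems $(P_r)$, we suppose that $\delta^\bullet>0$. We admit $T=0$ in $(P_r)$, which matters only for $r\ge\delta^\bullet$ and gives $T(\delta^\bullet)=0$, as in \cite[Proposition~3.4]{BK}. Hence
\begin{equation}\label{eq:first}
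T(r)=\inf\{T\ge0:\delta(T)\le r\}\in[0,\infty].
\end{equation}
Reachability of the target, that is $T(0)<\infty$, is assumed only where stated. Last, we set
\[
\beta(v)=\min_{u\in\Uad}\pair{Bu,v}\quad\text{and, if }y_d\in V,\quad \ell(v)=\beta(v)-a(y_d,v).
\]
Both functions are concave, positively homogeneous, and Lipschitz continuous on~$V$.

\section{Criteria for the equivalence of time and distance optimal controls}\label{sec:equiv}
We say that \emph{the equivalence holds} if the conclusion of \cite[Theorem~3.1]{BK} is true, namely:
\begin{itemize}
\item if $T\in(0,T(0)]$ is finite and $u$ solves \eqref{D}, then $(T,u)$ solves $(P_{\delta(T)})$;
\item if $r\in[0,\delta^\bullet)$ and $(T,u)$ solves $(P_r)$, then $u$ solves \eqref{D}.
\end{itemize}
The two results of this section are as follows.

\begin{theorem}\label{thm:main}
Fix $y_d\in H$ and $\delta_0>0$. The equivalence holds for every $y_0\in H$ with $\norm{y_0-y_d}>\delta_0$ if and only if the following three conditions are satisfied.
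\begin{itemize}
\item[(C1)] $y_d\in V$, and $a(v,v)\ge0$ for all $v\in V$.
\item[(C2)] $\ell(v)\le\delta_0\,a(v,v)$ for all $v\in V$ with $\norm v=1$.
\item[(C3)] There are no $p\in H\setminus\{0\}$ and $\tau>0$ such that $q(t)=\e^{-tA^*}p$ satisfies $a(q(t),q(t))=\ell(q(t))=0$ for all $t\in(0,\tau)$.
\end{itemize}
If \textup{(C1)} or \textup{(C2)} is violated, the equivalence fails for all $y_0$ in a nonempty open subset of $H$.
\end{theorem}

For the second result we introduce the Hamiltonian
\begin{equation}\label{eq:h}
h(t,p)=\beta(\e^{-tA^*}p)-(A\e^{-tA}y_0,p),\qquad t>0,\ p\in H .
\end{equation}

\begin{theorem}\label{thm:rest}
Fix $y_0\in H$ and $\delta_0>0$. The equivalence holds for every $y_d\in H$ with $\norm{y_0-y_d}>\delta_0$ if and only if $y_0\in V$, $Ay_0\in B\Uad$, and there is no $p\ne0$ for which $h(\cdot,p)$ vanishes on a nonempty open interval.
\end{theorem}

We prepare the proofs with four propositions. For a compact interval $J\subset(0,\infty)$, the smoothing properties of the semigroup provide a constant $L>0$ such that
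\begin{equation}\label{eq:L}
\abs{h(t,p)-h(t,p')}\le L\norm{p-p'},\qquad
\abs{h(t,p)-h(t',p)}\le L\norm p\,\abs{t-t'}
\end{equation}
for $t,t'\in J$ and $p,p'\in H$. The same $L$ works for all $y_0$ in a bounded subset of $H$. Define
\[
\Phi(T,p)=\min_{x\in R(T)}(x-y_d,p),\qquad T\ge0,\ p\in H .
\]

\begin{proposition}\label{prop:dual}
Let $p\in H$ and $q(t)=\e^{-tA^*}p$. Then
\begin{gather}
\Phi(T,p)\le(z_T,p)\le d(T)\norm p,\qquad \Phi(T,z_T)=d(T)^2,\label{eq:dual}\\
\Phi(T,p)=(\e^{-TA}y_0-y_d,p)+\int_0^T\beta(q(t))\D t .\label{eq:support}
\end{gather}
In particular, $\partial_T\Phi(T,p)=h(T,p)$ for $T>0$, and $d$ is continuous on $[0,\infty)$. If $y_d\in V$, then also
\begin{equation}\label{eq:support2}
\Phi(T,p)=(y_0-y_d,q(T))+\int_0^T\ell(q(t))\D t .
\end{equation}
\end{proposition}

\begin{proof}
The relations \eqref{eq:dual} follow from $z_T\in R(T)-y_d$ and the variational inequality for the element of least norm. Integration by parts gives
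\[
(y[u](T),p)=(\e^{-TA}y_0,p)+\int_0^T\pair{Bu(T-t),q(t)}\D t ,
\]
and hence ``$\ge$'' in \eqref{eq:support}. For the reverse inequality, approximate $q$ in $L^1(0,T;V)$ by a step function $\tilde q$, and take a step control with $\pair{Bu(T-t),\tilde q(t)}=\beta(\tilde q(t))$. The resulting error is at most $c\norm{q-\tilde q}_{L^1(0,T;V)}$.

By \eqref{eq:dual} we have $d(T)=\max_{\norm p\le1}\Phi(T,p)$. Thus $d$ is locally Lipschitz on $(0,\infty)$ by \eqref{eq:L}, and it is continuous at $0$ by \eqref{eq:smalltime}. Finally,
\begin{equation}\label{eq:adjoint}
(v,q(T))=(v,p)-\int_0^Ta(v,q(t))\D t\quad\text{for }v\in V,
\end{equation}
and the choice $v=y_d$ turns \eqref{eq:support} into \eqref{eq:support2}.
\end{proof}

Next we reduce the equivalence to a monotonicity property, following \cite{QW}. Let
\[
\Good=\{T\in(0,\infty): T\le T(0)\text{ and }\delta(T)<\delta(t)\text{ for all }t\in[0,T)\}.
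\]

\begin{proposition}\label{prop:record}
\begin{enumerate}[(i)]
\item If $r\in[0,\delta^\bullet)$ and $T(r)<\infty$, then $\delta(T(r))=r$, and $(T(r),u)$ solves $(P_r)$ if and only if $u$ solves $(\delta_{T(r)})$.
\item Let $T\in(0,T(0)]$ be finite and let $u$ solve \eqref{D}. Then $(T,u)$ solves $(P_{\delta(T)})$ if and only if $T\in\Good$. Consequently, the equivalence holds if and only if $\delta$ is strictly decreasing on $[0,T(0)]\cap\R$.
\item Let $T(0)<\infty$. Then $T(\cdot)$ is strictly decreasing and right-continuous on $[0,\delta^\bullet]$, with range $\Good\cup\{0\}$. It is left-continuous there if and only if the equivalence holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Continuity of $\delta$ and \eqref{eq:first} give $T(r)>0$ and $\delta(T(r))=r$. Both optimality statements in (i) therefore mean $\norm{y[u](T(r))-y_d}\le\delta_0+r$. In (ii) the pair $(T,u)$ is feasible, and it is optimal exactly when no $t<T$ satisfies $\delta(t)\le\delta(T)$.

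In (iii), the range and the strict monotonicity follow from (i) and \eqref{eq:first}. If $r_n\downarrow r$, then $T(r_n)\uparrow\tau\le T(r)$ with $\delta(\tau)=r$, so $\tau=T(r)$. A monotone function on an interval is continuous exactly when its range is an interval, which here means $\Good=(0,T(0)]$.
\end{proof}

The sufficiency part of Theorem~\ref{thm:main} comes from the following observation: along an adjoint trajectory, the bound for $\ell$ given by (C2) is an exact derivative.

\begin{proposition}\label{prop:decrease}
If \textup{(C1)--(C3)} hold and $\delta(0)>0$, then $\delta(\tau)<\delta(0)$ for all $\tau>0$.
\end{proposition}

\begin{proof}
Suppose that $\delta(\tau)\ge\delta(0)$. Put $p=z_\tau/\norm{z_\tau}$, $q(t)=\e^{-tA^*}p$, and $n(t)=\norm{q(t)}>0$. For $t>0$ we have $n'=-a(q,q)/n\le0$. Applying (C2) to $q/n$ yields
\begin{equation}\label{eq:exact}
\ell(q)\le\delta_0\,a(q,q)/n=-\delta_0\,n' .
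\end{equation}
By \eqref{eq:dual} and \eqref{eq:support2},
\begin{equation}\label{eq:contract}
d(\tau)=\Phi(\tau,p)\le d(0)\,n(\tau)+\int_0^\tau\ell(q)\D t\le d(0)\,n(\tau)+\delta_0(1-n(\tau)).
\end{equation}
This says $\delta(\tau)\le n(\tau)\delta(0)$, so $n(\tau)=1$. Hence $a(q,q)=0$ on $(0,\tau)$, and $\ell(q)\le0$ there by \eqref{eq:exact}. The first inequality in \eqref{eq:contract} now gives $\int_0^\tau\ell(q)\D t\ge0$. Thus the continuous function $\ell(q)$ vanishes on $(0,\tau)$, contrary to (C3).
\end{proof}

\begin{proposition}\label{prop:necessary}
Suppose that for each $y_0\in H$ with $\norm{y_0-y_d}>\delta_0$ there is a sequence $\tau_k\downarrow0$ with $d(\tau_k)\le d(0)$. Then \textup{(C1)} and \textup{(C2)} hold.
\end{proposition}

\begin{proof}
\emph{Step 1: $y_d\in V$.} Energy arguments of this kind are familiar from invariance criteria; cf.\ \cite{BP,Ouhabaz}. Choose $v\in V$ with $\norm{v-y_d}>2\delta_0$, and take $y_0=(v+y_d)/2$. Let $y_k$ be an optimal state for $(\delta_{\tau_k})$, and set $w_k=y_k-v$. Then
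\[
\norm{w_k(\tau_k)}\ge\norm{v-y_d}-d(\tau_k)\ge\tfrac12\norm{v-y_d}=\norm{w_k(0)}.
\]
The $w_k$ are uniformly bounded in $H$. With $u_k$ the corresponding controls, the energy identity and the inequalities of G\aa rding and Young give
\[
0\le\int_0^{\tau_k}\bigl(\pair{Bu_k-Av,w_k}-a(w_k,w_k)\bigr)\D t
\le\int_0^{\tau_k}\Bigl(c-\frac{\alpha_0}2\norm{w_k}_V^2\Bigr)\D t
\]
with $c$ independent of $k$. So there are $t_k\in(0,\tau_k)$ for which $w_k(t_k)$ is bounded in $V$. By \eqref{eq:smalltime}, $w_k(t_k)\to y_0-v=(y_d-v)/2$ in $H$. This limit therefore lies in $V$, and so does $y_d$.

\emph{Step 2: the inequalities.} Let $v\in V$ with $\norm v=1$, let $\rho>\delta_0$, and take $y_0=y_d+\rho v$. With $q(t)=\e^{-tA^*}v$, formulas \eqref{eq:dual}, \eqref{eq:support2}, and \eqref{eq:adjoint} give
\[
\rho\ge d(\tau_k)\ge\Phi(\tau_k,v)=\rho+\int_0^{\tau_k}\bigl(\ell(q)-\rho\,a(v,q)\bigr)\D t .
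\]
Since $q(t)\to v$ in $V$ as $t\to0$, we obtain $\ell(v)\le\rho\,a(v,v)$. Letting $\rho\to\infty$ shows $a(v,v)\ge0$, and letting $\rho\downarrow\delta_0$ shows (C2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (C1)--(C3), and let $0\le S<T\le T(0)$ with $T$ finite. Then $\delta(S)>0$. Apply Proposition~\ref{prop:decrease} to the initial state $y_d+z_S\in R(S)$ and $\tau=T-S$. Concatenating the controls gives $\delta(T)<\delta(S)$, and the equivalence follows from Proposition~\ref{prop:record}.

If (C1) or (C2) fails, Proposition~\ref{prop:necessary} provides $y_0$ and $\tau>0$ such that $d(t)>d(0)>\delta_0$ on $(0,\tau]$. A change of $y_0$ by $w$ changes $d(t)$ by at most $\norm{\e^{-tA}w}$. Hence the inequalities $d(\tau)>d(0)$ and $\min_{[0,\tau]}d>\delta_0$ persist near $y_0$, and they exclude the equivalence.

Finally, suppose that (C1) holds and that (C3) fails for some $\tau$ and $p$, where we may take $\norm p=1$. Then $\norm{q}=1$ on $[0,\tau]$. For $y_0=y_d+\rho q(\tau)$ with $\rho>\delta_0$, formula \eqref{eq:support2} gives
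\[
d(t)\ge\Phi(t,q(\tau-t))=\rho\norm{q(\tau)}^2+\int_{\tau-t}^\tau\ell(q(s))\D s=d(0),\qquad t\in[0,\tau].
\]
Again the equivalence fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
Sufficiency is the classical argument of expanding reachable sets; cf.\ \cite{HL}. If $y_0\in V$ and $Ay_0\in B\Uad$, then $h(t,p)=\beta(q(t))-\pair{Ay_0,q(t)}\le0$ for $q(t)=\e^{-tA^*}p$. By the last condition, $\Phi(\cdot,p)$ is strictly decreasing for $p\ne0$. For finite $S<T\le T(0)$ and $p=z_T/\norm{z_T}$ we get $d(T)=\Phi(T,p)<\Phi(S,p)\le d(S)$.

Conversely, let the equivalence hold for all centers. Given $\norm p=1$ and $0<S<T$, let $x$ minimize $(\cdot,p)$ on $R(S)$. Take $y_d=x-\lambda p$ with $\lambda>0$ so large that $d>\delta_0$ on $[0,T]$. Then
\[
\Phi(T,p)\le d(T)<d(S)\le\lambda=\Phi(S,p),
\]
that is, $\int_S^Th(t,p)\D t<0$. Since $h$ does not depend on $y_d$, it follows that $h(\cdot,p)$ is nonpositive and vanishes on no open interval.

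For $p\in D(A^*)$, letting $t\to0$ gives $\beta(p)\le(y_0,A^*p)$. Using this for $\pm p$, we see that $p\mapsto(y_0,(A^*+\omega_0)p)$ extends to some $f\in V^*$. By the Lax--Milgram lemma there is $\tilde y\in V$ with $(A+\omega_0)\tilde y=f$. Then $y_0-\tilde y$ is orthogonal to $(A^*+\omega_0)D(A^*)=H$, so $y_0\in V$. As $D(A^*)$ is dense in $V$, we have $\beta(v)\le\pair{Ay_0,v}$ for all $v\in V$. The set $B\Uad$ is closed and convex in $V^*$, so the separation theorem yields $Ay_0\in B\Uad$.
\end{proof}

For a coercive form, (C3) is automatic, and Theorem~\ref{thm:main} reads as follows.

\begin{corollary}\label{cor:threshold}
Let $\omega_0=0$. Put $\rho^*=\infty$ if $y_d\notin V$, and otherwise
\[
\rho^*=\sup\bigl\{\ell(v)/a(v,v): v\in V,\ \norm v=1\bigr\}.
\]
If $\delta_0\ge\rho^*$, the equivalence holds for every initial state outside the target. If $\delta_0<\rho^*$, it fails on a nonempty open set of initial states.
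\end{corollary}

\begin{remark}
Normalize $\norm\cdot\le\norm\cdot_V$. The condition of \cite[Proposition~3.6]{BK} is $\omega_0=0$ together with $\norm{B\breve u-Ay_d}_{V^*}<\alpha_0\delta_0$ for some $\breve u\in\Uad$. It implies (C2), because $\ell(v)\le\alpha_0\delta_0\norm v_V\le\delta_0a(v,v)$ for $\norm v=1$. However, it can overestimate the threshold by an arbitrary factor.

To see this, take $H=\R^2$, $A=\operatorname{diag}(1,\lambda)$ with $\lambda>1$, $Bu=(u,0)$ with $\abs u\le\lambda$, and $y_d=(0,1)$. For unit vectors, $\ell(v)=-\lambda(\abs{v_1}+v_2)\le\lambda v_2^2\le a(v,v)$, with equality at $(0,-1)$. Thus $\rho^*=1$. On the other hand $\alpha_0\le1$, and testing the condition of \cite{BK} with $y_d$ gives $\lambda<\alpha_0\delta_0\norm{y_d}_V\le\delta_0\sqrt\lambda$. So that condition requires $\delta_0>\sqrt\lambda$.
\end{remark}

\section{Regularity of the minimal distance value function}\label{sec:value}
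From now on, none of the conditions of Section~\ref{sec:equiv} is imposed.

\subsection{Lipschitz continuity of the derivative}
In \cite[Section~5]{BK}, Lipschitz estimates for $\delta'$ are deduced from the stability of optimal controls. We work instead with $z_T$, which is always unique and maximizes a strongly concave function.

\begin{theorem}\label{thm:C11}
The map $T\mapsto z_T\in H$ is locally Lipschitz on $(0,\infty)$. The function $F=\frac12d^2$ is differentiable on $(0,\infty)$, and its derivative
\begin{equation}\label{eq:derivative}
F'(T)=h(T,z_T)
\end{equation}
is locally Lipschitz. In particular, $\delta\in C^{1,1}_{\mathrm{loc}}(\{T>0:d(T)>0\})$.
\end{theorem}

\begin{proof}
We use the standard perturbation argument under quadratic growth; cf.\ \cite[Section~4.4]{BS}. By \eqref{eq:dual},
\[
\Phi(T,p)-\tfrac12\norm p^2\le F(T)-\tfrac12\norm{p-z_T}^2\quad\text{for all }p\in H,
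\]
with equality for $p=z_T$. Let $S<T$ lie in a compact interval $J\subset(0,\infty)$. Applying this inequality at $(T,z_S)$ and at $(S,z_T)$, we find
\[
\int_S^Th(t,z_S)\D t+\tfrac12\norm{z_T-z_S}^2\le F(T)-F(S)\le\int_S^Th(t,z_T)\D t-\tfrac12\norm{z_T-z_S}^2 .
\]
Comparing the outer terms and using \eqref{eq:L} gives $\norm{z_T-z_S}\le L(T-S)$. Division by $T-S$ then proves \eqref{eq:derivative}. A second use of \eqref{eq:L} yields
\begin{equation}\label{eq:LipF}
\abs{F'(T)-F'(S)}\le L\,(L+d(S))\,(T-S).\qedhere
\end{equation}
\end{proof}

\subsection{Local equivalence}
Let $T(0)<\infty$. Since $d\ge\delta_0$ on $[0,T(0)]$, we can define the set of \emph{exceptional levels}
\[
\Sigma=\{r\in[0,\delta^\bullet):\delta'(T(r))=0\}.
\]

\begin{theorem}\label{thm:local}
Let $T(0)<\infty$. Then $\Sigma$ is relatively closed in $[0,\delta^\bullet)$, and its Hausdorff measure $\mathcal H^{1/2}(\Sigma)$ is zero. On $[0,\delta^\bullet)\setminus\Sigma$ the function $T(\cdot)$ is locally $C^{1,1}$. For every $r$ in this set, $\Good$ contains a neighborhood of $T(r)$ in $(0,T(0)]$. For $T$ in that neighborhood, $T(\delta(T))=T$, and \eqref{D} and $(P_{\delta(T)})$ have the same optimal controls.
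\end{theorem}

\begin{proof}
Let $r\in[0,\delta^\bullet)\setminus\Sigma$. Since $\delta>r$ on $[0,T(r))$, we have $\delta'(T(r))<0$. Choose $\varepsilon\in(0,T(r))$ such that $d>0$ and $\delta'<0$ on $I=[T(r)-\varepsilon,T(r)+\varepsilon]$. The minimum of $\delta$ over $[0,T(r)-\varepsilon]$ exceeds $r$. Therefore $T(r')=(\delta|_I)^{-1}(r')$ for all $r'\ge0$ near $r$. With Proposition~\ref{prop:record} and Theorem~\ref{thm:C11}, this proves everything except the measure estimate.

That estimate is a known form of Sard's theorem (cf.\ \cite{BN}), and we include the proof. Let $J\subset(0,T(0)]$ be a compact interval and $Z=\{T\in J:\delta'(T)=0\}$. Divide $J$ into $n$ closed intervals of equal length. Let $I_j$ be those that meet $Z$, and let $Z_n$ be their union. Then $\operatorname{diam}\delta(I_j)\le\abs{I_j}\int_{I_j}\abs{\delta''}$, so the Cauchy--Schwarz inequality gives
\[
\sum_j\bigl(\operatorname{diam}\delta(I_j)\bigr)^{1/2}\le\abs J^{1/2}\Bigl(\int_{Z_n}\abs{\delta''}\Bigr)^{1/2}.
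\]
The right-hand side tends to zero, because $\delta''$ is bounded on $J$, it vanishes almost everywhere on $Z$, and $\abs{Z_n\setminus Z}\to0$. Thus $\mathcal H^{1/2}(\delta(Z))=0$. Countably many such sets cover $\Sigma$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:C11}, Newton's method for $\delta(T)=r$, with exact function values and derivatives, converges locally q-quadratically to $T(r)$ for every $r\in[0,\delta^\bullet)\setminus\Sigma$. Hence, of the hypotheses in \cite[Proposition~6.4]{BK}, only the nonvanishing of the derivative is needed, and it holds outside an $\mathcal H^{1/2}$-null set of levels.
\end{remark}

\section{The exceptional set for generic data}\label{sec:generic}
Let $X=H$ or $X=V$. A Gaussian measure is called nondegenerate if its Cameron--Martin space is dense. We let the data $\theta=(y_0,y_d)$ vary in one of two ways.
\begin{enumerate}[(a)]
\item The pair $\theta$ is distributed according to a nondegenerate Gaussian measure $\mu$ on $\Theta=X\times X$.
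\item The center $y_d\in X$ is fixed, $\Theta=X\times\{y_d\}$, and $y_0$ is distributed according to a nondegenerate Gaussian measure $\mu$ on $X$. In this case we require
\begin{equation}\label{eq:N}
v\in V,\quad a(v,v)=0\quad\Longrightarrow\quad A^*v=0 .
\end{equation}
\end{enumerate}
Condition \eqref{eq:N} holds if $a$ is coercive, and also if $a$ is symmetric and nonnegative.

\begin{theorem}\label{thm:generic}
In both cases, the following holds for $\mu$-almost every $\theta$ and every radius with $\inf_{T\ge0}d(T)<\delta_0<\norm{y_0-y_d}$. The set $\Sigma\cap[0,r]$ is finite for each $r<\delta^\bullet$. If $X=V$, then $\Sigma$ is finite, $T(\cdot)$ has finitely many discontinuities on $[0,\delta^\bullet]$, and $\Good$ is a finite union of intervals of the form $(s_i,t_i]$.
\end{theorem}

The condition $\inf d<\delta_0$ means that the interior of the target is reachable. Since $F'$ is only Lipschitz, the smooth transversality theorems do not apply. We construct instead a direction in $\Theta$ along which $F'$ changes at a definite rate.

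Write $z(T,\theta)=z_T$ and $G(T,\theta)=h(T,z_T)=F'(T)$. For $X=V$ we extend these to $T=0$ by $z_0=y_0-y_d$ and $h(0,p)=\beta(p)-a(y_0,p)$, $p\in V$. Let $R_0(T)$ be the set reachable from $0$, and let $Q_T$ be the identity minus the projection onto $-R_0(T)$. Then
\[
z(T,\theta)=Q_T(\e^{-TA}y_0-y_d).
\]
The map $Q_T$ is nonexpansive, and $Q_T(\xi+sQ_T\xi)=(1+s)Q_T\xi$ for $s\ge0$. Hence, for $\eta=(w,w_d)$, $s\ge0$, and $\kappa\in\{0,1\}$,
\begin{equation}\label{eq:move}
\norm{z(T,\theta+s\eta)-(1+\kappa s)z(T,\theta)}\le s\,\norm{\e^{-TA}w-w_d-\kappa z(T,\theta)} .
\end{equation}
By nonexpansiveness and Theorem~\ref{thm:C11}, both $z$ and $G$ are continuous on $(0,\infty)\times\Theta$.

We take $\kappa=0$ in case (a) and $\kappa=1$ in case (b). Let $\mathcal M$ be the Cameron--Martin space of $\mu$, regarded in case (b) as a subspace of $X\times\{0\}$. We will use the following fact.
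\begin{equation}\label{eq:CM}
\parbox{0.85\textwidth}{If $0\neq\eta\in\mathcal M$ and a Borel set $N\subset\Theta$ meets each line in direction $\eta$ in a Lebesgue null set, then $\mu(N)=0$.}
\end{equation}
Indeed, Fubini's theorem gives $\mu(N-s\eta)=0$ for almost every $s$, and translations by elements of $\mathcal M$ preserve null sets \cite[Section~2.4]{Bogachev}.

\begin{proposition}\label{prop:kernel}
Let $T>0$, or let $T=0$ and $X=V$. If $G(T,\theta)=0$ and $z_T\in\ker A^*$, then $d(T)=\inf d$.
\end{proposition}

\begin{proof}
We have $\e^{-tA^*}z_T=z_T$, and thus $h(t,z_T)=\beta(z_T)=G(T,\theta)=0$ for all $t>0$. Hence $\Phi(t,z_T)=d(T)^2$ for all $t\ge0$, and \eqref{eq:dual} gives $d(t)\ge d(T)$.
\end{proof}

\begin{proposition}\label{prop:direction}
Let $T>0$, $L>0$, and $z\in H\setminus\ker A^*$. There is $\eta=(w,w_d)\in\mathcal M$ with
\begin{equation}\label{eq:direction}
\abs{(A\e^{-TA}w,z)}>L\,\norm{\e^{-TA}w-w_d-\kappa z}.
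\end{equation}
\end{proposition}

\begin{proof}
The inequality defines an open subset of $H\times H$. By density of $\mathcal M$, it suffices to satisfy it in $H\times H$ in case (a), and in $H\times\{0\}$ in case (b).

In case (a), take $w=A^*\e^{-TA^*}z$ and $w_d=\e^{-TA}w$. Then \eqref{eq:direction} reads $\norm w^2>0$. If $w$ were zero, then $\e^{-tA^*}z$ would be constant for $t\ge T$, and by analyticity for all $t>0$. This would give $z\in\ker A^*$.

In case (b), suppose that no suitable $w$ exists. Then
\begin{equation}\label{eq:core}
\abs{(Av,z)}\le L\norm{v-z}
\end{equation}
for all $v\in\e^{-TA}H$. This subspace of $D(A)$ is invariant under the semigroup, and it is dense in $H$ because $\e^{-TA^*}$ is injective. It is therefore dense in $D(A)$ for the graph norm \cite[Proposition~II.1.7]{EN}, and \eqref{eq:core} extends to $D(A)$. Replacing $v$ by $\lambda v$ and letting $\lambda\to\infty$ shows $\abs{(Av,z)}\le L\norm v$, so $z\in D(A^*)$. Now \eqref{eq:core} becomes $\abs{(v,A^*z)}\le L\norm{v-z}$ and extends to all $v\in H$. For $v=z$ we obtain $a(z,z)=0$. By \eqref{eq:N}, $z\in\ker A^*$, a contradiction.
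\end{proof}

\begin{proposition}\label{prop:finite}
Let $\bar T>0$, $G(\bar T,\bar\theta)=0$, and $z(\bar T,\bar\theta)\notin\ker A^*$. There are neighborhoods $J$ of $\bar T$ and $O$ of $\bar\theta$ such that $G(\cdot,\theta)$ has finitely many zeros in $J$ for $\mu$-almost every $\theta\in O$.
\end{proposition}

\begin{proof}
Start with a compact interval $J\subset(0,\infty)$ centered at $\bar T$ and an open ball $O\subset\Theta$ centered at $\bar\theta$. Let \eqref{eq:L} hold with the constant $L$ for all $\theta\in O$. By \eqref{eq:LipF}, the functions $G(\cdot,\theta)$, $\theta\in O$, have a common Lipschitz constant $L'$ on $J$. Choose $\eta$ by Proposition~\ref{prop:direction} for $\bar T$, $L$, and $z(\bar T,\bar\theta)$.

Let $T\in J$, $s>0$, and $\theta,\theta+s\eta\in O$. Abbreviate $z=z(T,\theta)$ and $z^s=z(T,\theta+s\eta)$. With $h$ formed from the initial state of $\theta$,
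\[
G(T,\theta+s\eta)=h(T,z^s)-s\,(A\e^{-TA}w,z^s),\qquad h(T,(1+\kappa s)z)=(1+\kappa s)\,G(T,\theta).
\]
Together with \eqref{eq:L} and \eqref{eq:move}, this gives
\begin{multline}\label{eq:transversal}
s^{-1}\abs{G(T,\theta+s\eta)-G(T,\theta)}\\
\ge\abs{(A\e^{-TA}w,z^s)}-L\norm{\e^{-TA}w-w_d-\kappa z}-\abs{G(T,\theta)} .
\end{multline}
By continuity and \eqref{eq:direction}, we can shrink $J$ and $O$ so that the right-hand side is at least some $c_0>0$.

Now fix a line $\theta+\R\eta$. Let $\Gamma$ be the set of $(T,s)$ with $T\in J$, $\theta+s\eta\in O$, and $G(T,\theta+s\eta)=0$. Any two points $(T,s),(T',s')\in\Gamma$ satisfy
\[
c_0\abs{s-s'}\le\abs{G(T,\theta+s'\eta)}\le L'\abs{T-T'} .
\]
So $\Gamma$ is contained in the graph of a Lipschitz function $g\colon J\to\R$. The one-dimensional area formula gives $\int_\R\#g^{-1}(s)\D s=\int_J\abs{g'}\D T<\infty$. Hence $g^{-1}(s)$ is finite for almost every $s$.

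The set $N$ of all $\theta\in O$ with infinitely many zeros in $J$ is thus null on each line in direction $\eta$. It is a Borel set, since $N=\bigcap_n\bigcup_mN_{n,m}$, where $N_{n,m}$ is the relatively closed set of $\theta\in O$ having $n$ zeros in $J$ at mutual distances at least $1/m$. We conclude by \eqref{eq:CM}.
\end{proof}

It remains to exclude an accumulation at $T=0$.

\begin{proposition}\label{prop:zero}
Let $X=V$. For $\mu$-almost every $\theta$ with $\inf d<d(0)$ there is $\varepsilon>0$ such that either $d>d(0)$ on $(0,\varepsilon)$ or $F'<0$ on $(0,\varepsilon)$.
\end{proposition}

\begin{proof}
\emph{Step 1: $G(0,\theta)\ne0$ for almost every such $\theta$.} By Proposition~\ref{prop:kernel}, it suffices to show that the Borel set $N=\{\theta:G(0,\theta)=0,\ A^*z_0\ne0\}$ is null. Let $\bar\theta\in N$ and $\bar z=z(0,\bar\theta)$. Let $L$ be a Lipschitz constant of $h(0,\cdot)$ on $V$, valid for all $\theta$ near $\bar\theta$. The inequality
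\[
\abs{a(w,\bar z)}>L\norm{w-w_d-\kappa\bar z}_V
\]
holds in case (a) for any $w=w_d\in V$ with $a(w,\bar z)\ne0$. In case (b) it holds for $(w,w_d)=(\bar z,0)$, by \eqref{eq:N}. By density it holds for some $\eta\in\mathcal M$.

At $T=0$ we have $z^s-(1+\kappa s)z=s(w-w_d-\kappa z)$. The computation leading to \eqref{eq:transversal} therefore gives
\[
s^{-1}\abs{G(0,\theta+s\eta)-G(0,\theta)}\ge\abs{a(w,z^s)}-L\norm{w-w_d-\kappa z}_V-\abs{G(0,\theta)}>0
\]
if $\theta$ and $\theta+s\eta$ lie in a small ball $O$ around $\bar\theta$. So $N\cap O$ meets each line in direction $\eta$ at most once. By \eqref{eq:CM} and separability, $\mu(N)=0$.

\emph{Step 2: the two signs.} Since $y_0\in V$, we have $h(t,p)=h(0,\e^{-tA^*}p)$. If $G(0,\theta)>0$, then $h(t,z_0)>0$ for small $t$, by strong continuity on $V$. For small $T>0$ we obtain $d(T)d(0)\ge\Phi(T,z_0)>\Phi(0,z_0)=d(0)^2$.

Let $G(0,\theta)<0$. By \eqref{eq:smalltime}, $\norm{z_T-z_0}\le c\,T^{1/2}$, and $\e^{-TA^*}(z_T-z_0)$ is bounded in $V$. Thus $\e^{-TA^*}z_T$ is bounded in $V$ and tends to $z_0$ in $H$ as $T\to0$, so it converges weakly in $V$. The concave continuous function $h(0,\cdot)$ is weakly upper semicontinuous on $V$. Hence $\limsup_{T\to0}F'(T)\le G(0,\theta)<0$.
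\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By separability, the points $(\bar T,\bar\theta)$ as in Proposition~\ref{prop:finite} are covered by the interiors of countably many of the sets $J\times O$. So, for almost every $\theta$, each zero $T>0$ of $F'$ with $z_T\notin\ker A^*$ is isolated. The discarded null set does not depend on $\delta_0$.

On $(0,T(0)]$ we have $d\ge\delta_0>\inf d$. By Proposition~\ref{prop:kernel}, all zeros of $F'=d\,\delta'$ in this interval are isolated. As $F'$ is continuous, only finitely many lie in $[T(r),T(0)]$ for $r<\delta^\bullet$. This proves the first assertion.

Let $X=V$, and discard also the null set of Proposition~\ref{prop:zero}. In either alternative of that proposition, $\Good\cap(0,\varepsilon)$ contains no zero of $\delta'$. Therefore $\Sigma$ is finite, and by Theorem~\ref{thm:local} the function $T(\cdot)$ is continuous outside $\Sigma\cup\{\delta^\bullet\}$. Being strictly decreasing and right-continuous, it maps $[0,\delta^\bullet)$ onto finitely many intervals $(s_i,t_i]$. Their union is $\Good$.
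\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Two non-coercive systems}
For the linearized pendulum of \cite[Section~7.1]{BK}, the matrix $A$ is the rotation by $\pi/2$ in $\R^2$, $y_d=0$, and $\ell(v)=-\abs{v_2}$. Here $a(v,v)=0$, so (C1) and (C2) hold. An adjoint trajectory whose second component vanishes on an interval is zero, which is (C3).

For the Neumann boundary control problem of \cite[Section~7.3]{BK} we have $y_d=0$, $a(v,v)=0.03\norm{\nabla v}^2$, and $\ell(v)=-5\norm v_{L^1(\partial\Omega)}$. Again (C1) and (C2) are clear. Condition (C3) holds because a constant with zero trace vanishes. In both examples the equivalence thus holds for every radius and every initial state outside the target.

\subsection{Heat equation with distributed control}
Let $A=-\Delta$ with Dirichlet conditions on a bounded domain $\Omega$. Let $B$ be the extension by zero from a nonempty open set $\omega\subset\Omega$, and let $\Uad=\{\abs u\le1\}$.

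For $y_0=0$ we have $h(t,p)=-\norm{\e^{t\Delta}p}_{L^1(\omega)}$. This is negative for $p\ne0$, since $\e^{t\Delta}p$ is nonzero and real analytic in $\Omega$. By Theorem~\ref{thm:rest}, the equivalence holds for every target ball that does not contain $0$.

For other initial states it can fail, even for small and smooth centers. Let $(\lambda_k,e_k)$ be the eigenpairs of $A$, with $(e_k)$ orthonormal, and let $y_d=\varepsilon e_k$ with $0<\varepsilon<\delta_0$. The zero control steers every initial state into the interior of the target. Define the unit vector $v$ by $\delta_0v=(\delta_0^2-\varepsilon^2/4)^{1/2}e_1-\frac\varepsilon2e_k$, where $k\ge2$. Then
\[
\delta_0\bigl(\ell(v)-\delta_0a(v,v)\bigr)\ge\tfrac14\varepsilon^2\lambda_k-\delta_0^2\lambda_1-\delta_0\abs\omega^{1/2}>0
\]
for large $k$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:record}, $T(\cdot)$ is discontinuous for a nonempty open set of initial states. So the finitely many jumps allowed in Theorem~\ref{thm:generic} do occur with positive probability.

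\subsection{Prescribed value functions}
We finally show that Theorems~\ref{thm:C11} and~\ref{thm:local} are sharp within the class of systems considered in \cite{BK}.

\begin{theorem}\label{thm:prescribed}
Let $\varphi\in C^{1,1}([1,2])$ satisfy $\varphi'(1)\le0$, $\varphi>0$ on $[1,2)$, and $\varphi(2)=0$. Let $V=H=\R^3$ and $A=\operatorname{diag}(1,1,2)$. There are a bounded interval $\omega$, an operator $B\in\mathcal L(L^2(\omega),\R^3)$, and data $y_0,y_d,\delta_0$ such that, for $\Uad=\{0\le u\le1\}$, the function $\delta$ is strictly decreasing on $[0,1]$ and equals $\varphi$ on $[1,2]$.
\end{theorem}

\begin{proof}
We use the variables $x=\e^{-T}$ and $\tau=1-x$. The times $T=1,2$ correspond to $\tau_1<\tau_2$.

\emph{Step 1: the third component.} It is uncontrolled, and its initial and desired values are both $\delta_0/2$. It contributes $\delta_0^2\psi(\tau)$ to $d^2$, where $\psi=\frac14(1-x^2)^2$. Note that $\psi''=3x^2-1$ and $\abs{\psi'}\le x$. On $[\tau_1,\tau_2]$ we have $x^2<1/7$, and so $-2(1-\psi)\psi''-(\psi')^2\ge\frac67-\frac17$. Thus $\sqrt{1-\psi}$ has a positive second derivative there. For large $\delta_0$ put
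\[
f(\tau)=\bigl((\delta_0+\varphi(T))^2-\delta_0^2\psi(\tau)\bigr)^{1/2},\qquad\tau\in[\tau_1,\tau_2].
\]
As $\delta_0\to\infty$, we have $f/\delta_0\to\sqrt{1-\psi}$ in $W^{2,\infty}(\tau_1,\tau_2)$. We fix $\delta_0$ such that $f$ is positive, convex, and $C^{1,1}$. It remains to produce the distance $f$ in the first two components.

\emph{Step 2: a planar convex set.} Let $\sigma_i=1/\tau_i$ and $\omega=(\sigma_2,\sigma_1)$. The function $b(\sigma)=\sigma f(1/\sigma)$ is positive, convex, and $C^{1,1}$ on $\overline\omega$. Choose $M>0$ with
\[
M^2>\norm{(b')^2+bb''}_{L^\infty(\omega)},\qquad M\sigma_1-b(\sigma_1)\ge\delta_0 .
\]
Then $\vartheta=\arcsin(b'/M)$ is Lipschitz and nondecreasing, with values in $(-\frac\pi2,\frac\pi2)$. Let $e=(1,0)$ and
\[
n=(\sin\vartheta,\cos\vartheta),\qquad m=(\cos\vartheta,-\sin\vartheta),\qquad\gamma(\sigma)=M\sigma e-b(\sigma)n(\sigma).
\]
From $e=n\sin\vartheta+m\cos\vartheta$ and $n'=\vartheta'm$ we obtain
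\[
\gamma'=\frac{M^2-(b')^2-bb''}{M\cos\vartheta}\;m ,
\]
which is a positive multiple of $m$. Define $B_0u=\int_\omega u\gamma'\D\sigma$ and $K=\gamma(\sigma_2)+B_0\Uad$. This set is compact and convex. It contains $\gamma(\sigma)$, which corresponds to the indicator function of $(\sigma_2,\sigma)$.

The product $m(s)\cdot n(\sigma)=\sin(\vartheta(\sigma)-\vartheta(s))$ is nonnegative for $s<\sigma$ and nonpositive for $s>\sigma$. Hence $n(\sigma)$ is an outer normal of $K$ at $\gamma(\sigma)$, and
\begin{equation}\label{eq:distK}
\dist(M\sigma e,K)=b(\sigma)\quad\text{for }\sigma\in\overline\omega .
\end{equation}
Since $m\cdot e>0$, the vector $e$ is also an outer normal at $\gamma(\sigma_1)$. For $\sigma\ge\sigma_1$ we have $M\sigma e-\gamma(\sigma_1)=M(\sigma-\sigma_1)e+b(\sigma_1)n(\sigma_1)$, so $\gamma(\sigma_1)$ is the projection of $M\sigma e$ onto $K$.

\emph{Step 3: the system.} Set
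\[
Bu=(B_0u,0),\qquad y_0=(-\gamma(\sigma_2),\delta_0/2),\qquad y_d=(Me-\gamma(\sigma_2),\delta_0/2).
\]
The shifted planar part $\tilde y=(y_1,y_2)+\gamma(\sigma_2)$ obeys $\tilde y'+\tilde y\in K$ and $\tilde y(0)=0$. By convexity, its reachable set at time $T$ is $\tau K$. Therefore
\[
d(T)^2=\dist(Me,\tau K)^2+\delta_0^2\psi(\tau).
\]
For $\tau\in[\tau_1,\tau_2]$, \eqref{eq:distK} gives $\dist(Me,\tau K)=\tau b(1/\tau)=f(\tau)$. Thus $\delta=\varphi$ on $[1,2]$.

For $\tau\in[0,\tau_1]$ we have $d^2=\abs{Me-\tau\gamma(\sigma_1)}^2+\delta_0^2\psi(\tau)$. This is strictly convex in $\tau$, since $\abs{\gamma(\sigma_1)}\ge\delta_0$ and $\psi''\ge-1$. Its derivative at $\tau_1$ is nonpositive, because $d^2$ is differentiable by Theorem~\ref{thm:C11} and $\varphi'(1)\le0$. Hence $d$ is strictly decreasing on $[0,1]$.
\end{proof}

\begin{corollary}\label{cor:sharp}
There is a system as in Theorem~\ref{thm:prescribed}, with $T(0)=2$, for which $\delta$ is not twice differentiable on $(0,2)$, and for which both $\Sigma$ and the closure of the set of discontinuities of $T(\cdot)$ have Hausdorff dimension $1/2$.
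\end{corollary}

\begin{proof}
Let $l_k=c\,2^{-k}k^{-2}$, with $c$ such that $\sum_{k\ge1}2^{k-1}l_k=1$. Construct a Cantor set $C\subset[1,2]$ by removing, at stage $k$, an open middle interval of length $l_k$ from each of the $2^{k-1}$ remaining intervals. Let $W$ be the union of the open left halves of all removed intervals, and set
\[
\varphi(T)=\int_T^2\dist(t,[1,2]\setminus W)\D t .
\]
Theorem~\ref{thm:prescribed} applies to $\varphi$, and $\varphi'$ has a corner in each component of $W$.

On a gap of stage $k$, the function $\varphi$ drops by $l_k^2/16$ over the left half and is constant on the right half. At the level of this constant, $T(\cdot)$ jumps. The right endpoints of the gaps are dense in $C$, so these levels are dense in $\varphi(C)$.

The images of the $2^k$ intervals remaining after stage $k$ are at mutual distances at least $l_k^2/16$. Let $\nu$ be the image under $\varphi$ of the measure on $C$ that gives each of these intervals mass $2^{-k}$. An interval $I$ with $l_{k+1}^2/16\le\abs I<l_k^2/16$ satisfies $\nu(I)\le2^{-k}\le c_s\abs I^s$ for every $s\in(0,1/2)$. By the mass distribution principle, $\varphi(C)$ has dimension at least $1/2$. On the other hand, Theorem~\ref{thm:local} shows that the closure of the set of discontinuities lies in $\Sigma\cup\{\delta^\bullet\}$, which has dimension at most $1/2$.
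\end{proof}

\section{Open problems}\label{sec:open}
Three questions are not settled by our arguments.
\begin{enumerate}[(i)]
\item The necessity part of Theorem~\ref{thm:main} uses all initial states. If only those that can reach the target are considered, and some states cannot, then (C1)--(C3) remain sufficient but need not be necessary. For $y'+y=0$ in $\R$ with $y_d=2$ and $\delta_0=1$, we have $\rho^*=2$. Yet the equivalence holds for all $y_0>3$, and these are the only states outside the target that reach it. We do not know an exact criterion for this variant.
\item The example of Corollary~\ref{cor:sharp} relies on a specially designed control operator. Can $\Sigma$ be uncountable for the heat equation with distributed control and constant bounds?
\item For a fixed center $y_d$, Theorem~\ref{thm:generic} requires \eqref{eq:N}. We do not know whether this condition can be omitted.
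\end{enumerate}

\end{document}
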